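# Exact Clustered Unit Commitment with Ramping: Linear-Size Formulations and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large energy system models replace $N$ identical generators by one cluster, whose integer variables count the units that are up. When ramping limits bind, the usual clustered models accept schedules that the units cannot deliver. The known exact model needs $O(T^2)$ integer variables and $O(T^3)$ constraints for $T$ periods. We show that counting is enough. If the start-up and shut-down capabilities exceed the minimum output by at most one ramp, then a clustered formulation is exact for all $N$ if and only if it describes the convex hull for one unit. For commensurable ramp rates, we give such a formulation whose size is linear in $T$ and bounded independently of $N$ and of the minimum up and down times. It allows convex piecewise linear costs and investment. For slow units with fixed minimum up and down times, its size is optimal up to a constant factor among formulations that are local in time. The condition on the capabilities is sharp: just beyond it, integer counts no longer suffice, and disaggregation becomes strongly NP-complete.

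## Nomenclature

*Parameters:*

| Symbol | Meaning |
|---|---|
| $T$, $N$ | number of periods and of identical units |
| $\underline P$, $\overline P$ | minimum and maximum output of a unit |
| $\Delta$ | operating range $\overline P-\underline P>0$ |
| $R^+$, $R^-$ | ramp-up and ramp-down limit, both positive |
| $a$, $b$ | start-up and shut-down capability minus $\underline P$, in $[0,\Delta]$ |
| $L$, $\ell$ | minimum up and down time, both at least 1 |
| $\gamma$ | largest number of which $R^+$ and $R^-$ are integer multiples |
| $\theta_0,\dots,\theta_M$ | output levels (Section III-B) |

*Variables:*

| Symbol | Meaning |
|---|---|
| $u_t$ | number of units that are up in period $t$ |
| $v_t$, $w_t$ | number of start-ups and shut-downs in period $t\ge2$ |
| $x_t$ | total output minus $\underline Pu_t$ |
| $c$ | production cost |
| $y_t(k)$ | continuous number of units at level $k$ or higher |

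## I. Introduction

Unit commitment (UC) constraints determine how much flexibility a power system has, but a model with binary variables for every unit is often too large to solve. The standard remedy is clustering [2]–[4]. The constraints of identical units are added up, and the binary variables become integer counts. This removes symmetry, and it lets the number of units be an investment decision.

Clustering can also introduce errors, because a sum of constraints allows one unit to use the ramping capability of another. Knueven et al. [5] proved that no error occurs for units that can cross their operating range in one period. For slower units, they gave an exact model with an integer variable and a dispatch vector for every interval of periods. Morales-España and Tejada-Arango [6] and Zhang et al. [7] proposed smaller models. Duan and Li [8] recently showed that neither is exact. On 20 test instances, the optimal solutions of these two models could not be disaggregated in 5 and 20 cases, respectively. They identify exact and efficiently solvable aggregation of slow units as an open challenge.

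A separate line of work studies tightness for a single unit. It has produced convex hulls for minimum up and down times [9], for two periods with ramping [10], [11], and, in higher dimensions, for any number of periods [12], [13]. Elgersma et al. [1] organize formulations by level of detail and extend their hull results to investment. Two remarks in their paper are our starting point. First, they observe that certain two-period facets, which are optional for one unit, are needed for a correct cluster model. Second, they assume that a unit starts up and shuts down within one ramp of its minimum output. We show that the first remark is a case of a general theorem, and that the second is the condition under which this theorem holds.

Our contributions are as follows.

1. **Tightness is exactness.** Under this condition, the schedules of $N$ units are precisely the points of the scaled single-unit hull that have integer counts. They can be disaggregated in polynomial time (Theorem III.2).
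2. **An exact model of linear size.** We give an exact clustered model with $O(TM\min\{L,M\})$ variables and constraints, in which only the counts are integer (Theorem III.6). For equal ramp rates $R$ and linear costs, $M\le4\lceil\Delta/R\rceil$.
3. **A matching lower bound.** For slow units and fixed $L$ and $\ell$, the smallest exact formulation that is local in time has size $\Theta(T\min\{N,\Delta/\gamma\})$. Additional integer variables do not help (Theorem IV.2).
4. **A sharp threshold.** For slow units, an arbitrarily small violation of the condition rules out every formulation in which only the counts are integer. It also makes disaggregation strongly NP-complete (Theorems IV.3 and IV.4).

Several of our tools are known. The description of schedules by intervals comes from [5], [12]. The exchange argument is of the Monge type [14]. Pan et al. [13] used finitely many output levels to obtain a single-unit hull of size linear in $T$ for equal ramp rates. Threshold variables for difference constraints are also standard [15]. What is new in the positive results is that the interval and level variables can all stay continuous in a cluster, and that the size need not grow with $L$.

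Section II defines the setting. Section III presents the exact formulations, and Section IV proves the limits.

## II. Background Clustered UC Modeling

### A. Units and clusters

A *run* is an interval $[s,e]$ of periods in which a unit is up. It is *admissible* if $s=1$, or $e=T$, or $e-s+1\ge L$. A *dispatch* of the run is a vector $x\in\mathbb R^T$ that is zero outside $[s,e]$ and satisfies

$$
\begin{aligned}
&0\le x_t\le\Delta && (s\le t\le e),\\
&-R^-\le x_{t+1}-x_t\le R^+ && (s\le t<e),\\
&x_s\le a\ \text{ if } s>1,\qquad x_e\le b\ \text{ if } e<T.
\end{aligned}\tag{1}
$$

We denote the polytope of dispatches by $Q[s,e]$. The cost of a dispatch is $f(x)=\sum_tf_t(x_t)$, where each $f_t$ is convex and continuous and $f_t(0)=0$. Costs that are linear in $u$, $v$ and $w$ can be added to the objective.

A schedule of one unit consists of admissible runs, separated by at least $\ell$ periods, each with a dispatch. Let $S_1$ be the set of the resulting vectors $z=(u,v,w,x,c)$ with $c\ge f(x)$. Up to conventions at the ends of the horizon, these are the constraints of Model II-E2 in [1].

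The schedules of a cluster form the set
$$S_N=S_1+\dots+S_1\qquad(N\text{ terms}).$$
A formulation is *exact* if its mixed-integer feasible set projects onto $S_N$. It can then replace the $N$ units, without error, in any model that depends only on their totals.

The assumption of [1] on the capabilities is
$$a\le R^+\qquad\text{and}\qquad b\le R^-.\tag{2}$$
It is reported to hold in most industrial settings [11].

### B. Plans

A *plan* is a finite list of admissible runs $[s_i,e_i]$ with dispatches $x^i$ and weights $\lambda_i\ge0$. It *realizes* $z$ if

- $u_t$, $v_t$ and $w_t$ are the total weights of the runs that contain $t$, start in $t$, and end in $t-1$, respectively;
- $x=\sum_i\lambda_ix^i$ and $c\ge\sum_i\lambda_if(x^i)$.

The number of units enters only through the minimum down time constraint of [9]:
$$u_t+\sum_{i=\max\{2,\,t-\ell+1\}}^{t}w_i\le N\qquad(1\le t\le T).\tag{3}$$

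The next lemma is essentially due to [5], [12].

**Lemma II.1.** *A vector $z$ lies in $N\operatorname{conv}(S_1)$ if and only if it satisfies (3) and is realized by a plan. It lies in $S_N$ if and only if, in addition, the weights can be chosen integer.*

*Proof.* Pad each run $[s,e]$ to $[s,\min\{e+\ell,T\}]$. Runs fit on one unit exactly when their padded intervals are disjoint. The left-hand side of (3) is the total weight of the padded intervals that contain $t$. Listing the runs of the unit schedules therefore proves both "only if" statements.

Conversely, (3) says that $A(\lambda/N)\le\mathbf 1$, where the columns of $A$ are the indicator vectors of the padded intervals. Such a matrix is totally unimodular. Hence $\lambda/N$ is a convex combination of 0/1 solutions, and each of these is a unit schedule.

If $\lambda$ is integer, take $\lambda_i$ copies of each padded interval. No period is covered more than $N$ times. Greedy coloring by left endpoint distributes the copies over $N$ units. ∎

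## III. Exact Clustered UC Formulations

Throughout this section we assume (2).

### A. Tightness and exactness

Integer counts do not force a plan to have integer weights. For example, two start-ups and two shut-downs can be paired into four runs of weight $1/2$. We show that the runs can always be paired again without changing any total. Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

**Lemma III.1.** *Let $x\in Q[s,e]$ and $x'\in Q[s',e']$, where $s<s'\le e+1$ and $e<e'$. Then $x\vee x'\in Q[s,e']$. Moreover, $x\wedge x'\in Q[s',e]$ if $s'\le e$, and $x\wedge x'=0$ otherwise. The two new vectors have the same sum and the same total cost as $x$ and $x'$.*

*Proof.* By (2), a dispatch satisfies the ramping limits over the whole horizon, including the steps into and out of its run. This property is preserved by $\vee$ and $\wedge$, since both operations are monotone and commute with adding a constant. The bounds $0$ and $\Delta$ are preserved as well.

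The maximum vanishes outside $[s,e']$. It equals $x_s$ in period $s$ and $x'_{e'}$ in period $e'$, so it respects the capabilities. The minimum vanishes outside $[s',e]$. It is at most $x'_{s'}\le a$ in period $s'$ and at most $x_e\le b$ in period $e$.

In each period the two outputs are only permuted, which proves the last statement. ∎

**Theorem III.2.** *Let $z=(u,v,w,x,c)\in N\operatorname{conv}(S_1)$.*

1. *If $u$, $v$ and $w$ are integer, then $z\in S_N$. The runs can be chosen by the following rule, which does not depend on $x$: among the units that are allowed to shut down, always shut down those that started last.*
2. *If only $u$ is integer, then $(u,v',w',x,c)\in S_N$, where $v'_t=\max\{u_t-u_{t-1},0\}\le v_t$ and $w'_t=\max\{u_{t-1}-u_t,0\}\le w_t$.*

*Proof.* 1) By Lemma II.1, a plan realizes $z$. Entries with the same run can be merged by adding their weights and averaging their dispatches. By convexity, the result still realizes $z$.

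Consider all plans that realize $z$ and have one weight $\lambda_{se}$ and one dispatch for each admissible run. They form a nonempty compact set. Choose one that maximizes $\sum\lambda_{se}(e-s)^2$. We claim that
$$\lambda_{se}\,\lambda_{s'e'}=0\quad\text{whenever } s<s'\le e<e'\text{ and }[s',e]\text{ is admissible}.\tag{4}$$

Suppose that both weights are at least $\varepsilon>0$. The run $[s,e']$ is admissible, because it extends $[s,e]$ to the right. Move weight $\varepsilon$ from $[s,e]$ and $[s',e']$ to $[s,e']$ and $[s',e]$, use the dispatches of Lemma III.1, and merge again. The new plan realizes $z$. The maximized sum increases by $2\varepsilon(s'-s)(e'-e)>0$, a contradiction. This proves (4).

We now show by induction on $e$ that the weights are integer. The total weight that starts in $s$ is $u_1$ if $s=1$ and $v_s$ otherwise. Let $\rho_s$ be the part of this weight that has not ended before $e$. It is integer by the induction hypothesis.

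If $e=T$, then $\lambda_{sT}=\rho_s$. If $e<T$, consider the starts $s$ for which $[s,e]$ is admissible. They satisfy
$$0\le\lambda_{se}\le\rho_s,\qquad\sum_s\lambda_{se}=w_{e+1}.$$
By (4), $\lambda_{se}>0$ implies $\lambda_{s'e}=\rho_{s'}$ for each such start $s'>s$. So the weights follow the stated rule, and all but at most one of them equal $0$ or $\rho_s$. The remaining one is integer because their sum is. Lemma II.1 gives $z\in S_N$.

2) Suppose that $v_t$ and $w_t$ are both positive. Take an entry that ends in $t-1$ and an entry that starts in $t$, both of positive weight. Join them by Lemma III.1, using the smaller of the two weights. This lowers $v_t$ and $w_t$ equally and changes no other total. It also exhausts one of the two entries, so after finitely many steps $\min\{v_t,w_t\}=0$.

Do this for every $t$. Since $v_t-w_t=u_t-u_{t-1}$, we arrive at $v'$ and $w'$. Constraint (3) still holds, so part 1) applies. ∎

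The rule produces at most $2T$ distinct runs: each run either exhausts its start or is the only one with its end that does not. For piecewise linear costs, one linear program with $O(T^2)$ variables then finds their dispatches or shows that none exist. Thus the runs, their multiplicities and their dispatches are found in time polynomial in $T$, $\log N$ and the size of the data.

The *clustered version* of a single-unit formulation $Az+By\le d$ is $Az+By\le Nd$, where $u,v,w$ are integer and the auxiliary variables $y$ are continuous.

**Corollary III.3.** *The clustered version of a rational formulation is exact for every $N$ if and only if the polyhedron $Az+By\le d$ projects onto $\operatorname{conv}(S_1)$. The same holds for 1bin formulations, with $v$ and $w$ projected out.*

*Proof.* Sufficiency is Theorem III.2. For necessity, let $P$ be the projection. Exactness for $N=1$ gives $\operatorname{conv}(S_1)\subseteq P$. Given a rational point $z\in P$, choose $N$ such that $Nz$ has integer counts. Exactness gives $Nz\in S_N$, so $z\in\operatorname{conv}(S_1)$. Rational points are dense in $P$, and $\operatorname{conv}(S_1)$ is closed. ∎

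Every missing facet therefore causes a modeling error in some cluster. The corollary confirms that the two-period hulls of [1] are exact for clusters when $T=2$. They need not be exact when $T=3$. Take $R^+=R^-=a=b=1$ and $\Delta=3$. The schedule
$$u=(1,2,2),\qquad x=(3,4,6)$$
satisfies the clustered Model I-E-T of [1]. However, a unit that starts after period 1 can reach at most 2 in period 3, so the cluster can reach at most 5.

### B. Output levels

It remains to describe the hull compactly. From here on, $R^+/R^-$ is rational and the $f_t$ are piecewise linear, unless stated otherwise.

Let $F$ consist of $0,a,b,\Delta$ and the cost breakpoints. List the set $F+\gamma\mathbb Z$ in increasing order as $(\theta_k)_{k\in\mathbb Z}$, with $\theta_0=0$. Define $M,\alpha,\beta$ by $\theta_M=\Delta$, $\theta_\alpha=a$ and $\theta_\beta=b$. Then
$$M\le|F|\,\lceil\Delta/\gamma\rceil.$$
The listed set is invariant under translation by $R^\pm$. Hence there are integers $\mu^\pm$ such that $\theta_k+R^\pm=\theta_{k+\mu^\pm}$ for all $k$.

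**Lemma III.4.** *Every dispatch is a convex combination of dispatches of the same run with values in $\{\theta_0,\dots,\theta_M\}$, and its cost is the same combination of their costs.*

*Proof.* Let $\iota$ be the increasing piecewise linear function that interpolates $\iota(\theta_k)=k$. Then $\iota(x+R^\pm)=\iota(x)+\mu^\pm$. In terms of $\iota(x_t)$, system (1) consists of bounds and difference constraints with integer right-hand sides.

For $\zeta\in[0,1)$, these constraints remain valid for $k_t=\lfloor\iota(x_t)+\zeta\rfloor$. For uniform $\zeta$, the mean of $\theta_{k_t}$ is $x_t$. The mean of $f_t(\theta_{k_t})$ is $f_t(x_t)$, because $f_t$ is affine between adjacent levels. ∎

A *profile* is a real vector with $y(0)\ge y(1)\ge\dots\ge y(M)\ge0$, where we set $y(k)=0$ for $k>M$. It describes a mass $y(k)-y(k+1)$ of units at level $k$. Profiles $y_t$ determine the totals through
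$$
\begin{aligned}
u_t&=y_t(0),\qquad x_t=\sum_{k=1}^M(\theta_k-\theta_{k-1})\,y_t(k),\\
c&\ge\sum_t\sum_{k=1}^M\big(f_t(\theta_k)-f_t(\theta_{k-1})\big)\,y_t(k).
\end{aligned}\tag{5}
$$

Ramping from a profile $y$ to a profile $y'$ is expressed by
$$y'(k+\mu^+)\le y(k),\qquad y(k+\mu^-)\le y'(k)\qquad(1\le k\le M).\tag{6}$$
We write $y\rightsquigarrow y'$ if (6) holds and $y(0)=y'(0)$.

This relation holds exactly when the mass of $y$ can be moved to that of $y'$ within the ramping limits. Necessity is immediate. For sufficiency, give each $\zeta\in[0,y(0))$ the level
$$\kappa_y(\zeta)=\max\{k:y(k)>\zeta\}.$$
If $\kappa_{y'}(\zeta)\ge k+\mu^+$ for some $k\ge1$, then (6) gives $\kappa_y(\zeta)\ge k$. Together with the symmetric statement, this yields
$$-\mu^-\le\kappa_{y'}(\zeta)-\kappa_y(\zeta)\le\mu^+\tag{7}$$
whenever both levels are defined.

### C. Level I: 1bin clustered UC

Without minimum up and down times, one profile per period suffices.

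---

**Model I-C**: Clustered generation limits, ramping, and capabilities ($L=\ell=1$)

---

$$
\begin{aligned}
&\text{profiles } y_t \text{ satisfying (5)},\qquad u_t\in\{0,\dots,N\} &&\forall t\\
&\text{(6) for }(y,y')=(y_t,y_{t+1}) &&\forall t<T\\
&y_{t+1}(\alpha+1)\le u_t,\qquad y_t(\beta+1)\le u_{t+1} &&\forall t<T
\end{aligned}
$$

---

**Proposition III.5.** *Model I-C is exact in the variables $(u,x,c)$ and has size $O(TM)$.*

*Proof.* By (2), we have $\alpha\le\mu^+$ and $\beta\le\mu^-$. Hence the indicator profiles of a single unit that only uses levels satisfy the model with $N=1$. By Lemma III.4 and addition, every cluster schedule is represented.

Conversely, for $\zeta\in[0,N)$, let a unit be up when $u_t>\zeta$, at level $\kappa_{y_t}(\zeta)$. This schedule is feasible by (7) and the last row of the model. Its commitment is the same for all $\zeta\in[i-1,i)$. Give unit $i$ the mean dispatch over this interval. The totals are as in (5), and averaging does not increase the cost. ∎

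### D. Level II: 3bin clustered UC

To enforce a minimum up time, we divide the units that are up into classes $j$. A unit of class $j$ that stays up after period $t$ moves to class $\operatorname{next}_t(j)$. Each class has five profiles per period:

- $y^j_t$ describes all its units;
- $y^{j,\mathrm{su}}_t$ describes those whose run starts in $t\ge2$;
- $y^{j,\mathrm{sd}}_t$ describes those whose run ends in $t<T$;
- $q^j_t$ and $\hat q^j_t$ describe those that stay up, before and after they ramp.

---

**Model II-C**: Clustered generation limits, ramping, capabilities, and minimum up and down times

---

$$
\begin{aligned}
&\text{(3), and (5) with } y_t=\textstyle\sum_jy^j_t\\
&y^j_t=y^{j,\mathrm{sd}}_t+q^j_t,\qquad q^j_t\rightsquigarrow\hat q^j_t &&\forall j,\ t<T\\
&y^j_{t+1}=y^{j,\mathrm{su}}_{t+1}+\textstyle\sum_{j':\,\operatorname{next}_t(j')=j}\hat q^{j'}_t &&\forall j,\ t<T\\
&y^{j,\mathrm{su}}_{t+1}(\alpha+1)=0,\qquad y^{j,\mathrm{sd}}_t(\beta+1)=0 &&\forall j,\ t<T\\
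&v_{t+1}=\textstyle\sum_jy^{j,\mathrm{su}}_{t+1}(0),\qquad w_{t+1}=\sum_jy^{j,\mathrm{sd}}_t(0) &&\forall t<T\\
&u,v,w\text{ integer}
\end{aligned}
$$

---

We use one of two class systems.

*1) Age classes.* The classes are $1,\dots,L$, and $\operatorname{next}_t(j)=\min\{j+1,L\}$. Start-ups occur only in class 1, and shut-downs only in class $L$. In period 1, only class $L$ contains units.

*2) Checkpoint classes.* Partition $\{2,\dots,T\}$ into consecutive blocks $B_1,B_2,\dots$ of $L$ periods, of which the last may be shorter. Let $m_i$ be the last period of $B_i$. Every admissible run that starts in $B_i$ contains $m_i$. We classify it by its level $k$ in that period.

Class $(i,k)$ exists during $B_i\cup B_{i+1}$. It has start-ups only in $B_i$, and none of its runs ends before $m_i$. In period $m_i$, all its mass must be at level $k$. It is its own successor until the end of $B_{i+1}$, after which its successor is a class $\infty$. Class $\infty$ always exists, is its own successor, has no start-ups, and contains all units that are up in period 1.

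For each class $j=(i,k)$ and each period $t<T$ in which it exists, we add
$$\sum_{e\le t}y^{j,\mathrm{sd}}_e(0)\le\sum_{s\le t-L+1}y^{j,\mathrm{su}}_s(0).\tag{8}$$
At most $2M+3$ classes exist in any period.

**Theorem III.6.** *With either class system, Model II-C is exact, and its LP relaxation projects onto $\operatorname{conv}(S_N)$. The smaller of the two versions has $O(TM\min\{L,M\})$ variables and constraints.*

*Proof.* Each class contributes $O(M)$ variables and constraints per period, which gives the size. We show that the LP relaxation describes exactly the vectors that satisfy (3) and are realized by a plan. Lemma II.1 and Theorem III.2 then finish the proof, since $\operatorname{conv}(S_N)=N\operatorname{conv}(S_1)$.

Given a plan, we may assume by Lemma III.4 that it only uses levels. Assign each run to its classes. Its indicator profiles satisfy all constraints on the profiles, where (8) follows from admissibility. These constraints are linear and homogeneous, so they hold for the weighted sum.

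Conversely, take a solution of the LP relaxation. By (7), it defines a flow in an acyclic network whose nodes are triples of a period, a class and a level. Flow enters in period 1 or at a level at most $\alpha$. It leaves in period $T$ or at a level at most $\beta$. Decomposing the flow into paths gives weighted runs with feasible dispatches and the required totals.

With age classes, every such run is admissible.

With checkpoint classes, some runs may be too short, and we repair them. All paths of class $(i,k)$ have the same output in period $m_i$. Cut them there into heads and tails. Any head can be joined to any tail without violating (1), and pairing them differently changes no total.

Process the tails in order of increasing end $e$. Give each the earliest heads that are still unused, splitting weights where necessary. If $e<T$ and the class still exists in period $e$, then (8) ensures that these heads start no later than $e-L+1$. Otherwise $e=T$ or $e>m_i+L$, and every head gives an admissible run. We obtain a plan. ∎

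The levels do not restrict the outputs, since the profiles are continuous. For the counterexample of [8], we have $\Delta=20$, $R^\pm=10$ and $a=b=0$, so three levels suffice. If $v$ and $w$ appear elsewhere only with nonnegative costs, then part 2) of Theorem III.2 allows them to be continuous too. Only $T$ integer variables remain.

### E. Extension to investment and other details

*Investment.* The number $N$ occurs in Model II-C only on the right-hand side of (3). It can be replaced by an integer variable $u^{\mathrm{inv}}\in[0,\overline N]$, and the model is exact for each of its values. The LP relaxation is still the convex hull. Indeed, by homogeneity, every point with $u^{\mathrm{inv}}>0$ is a convex combination of the origin and a point with $u^{\mathrm{inv}}=\overline N$.

*Trajectories.* The start-up and shut-down trajectories of Model II-E3 in [1] add an output that is linear in $v$ and $w$. Exactness is therefore preserved.

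*Initial states.* The units may have different prescribed outputs and remaining up or down times in period 1. Add these outputs to $F$, use age classes, and fix the profiles of period 1. In (3), subtract from $N$ the number of units that their initial state still forces to be down.

To see that the model stays exact, give the groups of initially running units distinct formal starts $s\le1$, with earlier starts for higher outputs. Lemma III.1 then preserves the prescribed outputs. The proof of Theorem III.2 applies, because an admissible run stays admissible when it is extended to the right. In Lemma II.1, each initial down time is one more interval to color.

*Reserves and scenarios.* Theorem III.2 uses only Lemma III.1 and the compactness and convexity of $Q[s,e]$. With reserves, a dispatch is a triple $0\le x^-\le x\le x^+\le\Delta$ that satisfies
$$x^+_{t+1}-x_t\le R^+,\qquad x_t-x^-_{t+1}\le R^-,$$
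with the capabilities imposed on $x^+$. These are again bounds and difference constraints, so the proof of Lemma III.1 applies componentwise. The same is true with a common commitment and one dispatch per scenario. Hence Theorem III.2 and Corollary III.3 hold in both settings.

## IV. Limits of Clustering

In this section we omit $c$ and no longer assume (2).

### A. Schedules that force the individual units

We build cluster schedules from five moves, each of which leads from period $t$ to period $t+1$. We also track a number $\varphi$, the *floor*, which starts at 0. The *position* of a unit that is up is its output above the minimum plus $\varphi$. In Table I, $\delta\ge0$.

**Table I. Moves and their effect on the positions**

| Move | $(v_{t+1},w_{t+1})$ | $x_{t+1}-x_t$ | $\varphi_{t+1}-\varphi_t$ | Effect in every disaggregation |
|---|---|---|---|---|
| $\mathrm{Up}(\delta)$ | $(0,0)$ | $u_tR^+-\delta$ | $-R^+$ | positions only fall, by $\delta$ in total |
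| $\mathrm{Down}(\delta)$ | $(0,0)$ | $-u_tR^-+\delta$ | $R^-$ | positions only rise, by $\delta$ in total |
| $\mathrm{In}$ | $(1,0)$ | $-u_tR^-$ | $R^-$ | a unit enters at $\varphi_{t+1}$ |
| $\mathrm{Out}_0$ | $(0,1)$ | $(u_t-1)R^+$ | $-R^+$ | a unit leaves at $\varphi_t$ |
| $\mathrm{Out}_b$ | $(0,1)$ | $-b-(u_t-1)R^-$ | $R^-$ | a unit leaves at $\varphi_t+b$ |

In the first two moves, $\delta$ is the sum of the slacks of the individual ramping constraints. In the other three, the change of $x$ is the extreme value that (1) allows. Every constraint involved is therefore tight, and no other position changes.

A *walk* is a sequence of moves $\mathrm{Up}(0)$ and $\mathrm{Down}(0)$. It moves the floor and leaves all positions fixed.

**Lemma IV.1.** *Let $I$ be an interval with endpoints in $\gamma\mathbb Z$ and length $|I|\ge R^++R^-$. The floor can walk between any two multiples of $\gamma$ in $I$ in $O(|I|/\gamma)$ moves without leaving $I$. It can also keep walking in $I$ indefinitely.*

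*Proof.* Choose a subinterval $J$ of length $R^++R^-$, with endpoints in $\gamma\mathbb Z$, that contains the target. Step towards $J$ until the floor lies in it. From every point of $J$, at least one of the two moves stays in $J$.

Modulo $R^++R^-$, both moves add $R^-$, so the walk cycles through all residues of multiples of $\gamma$. The only two congruent points of $J$ are its endpoints, and both can be reached from their common predecessor. ∎

### B. The size of exact formulations

Consider any MILP that projects onto $S_N$. It may depend on $N$ and use any auxiliary variables, integer or continuous. Assign each variable to a period, with $u_t,v_t,w_t,x_t$ assigned to $t$. A constraint *crosses* $t$ if it contains a variable of a period at most $t$ and a variable of a later period.

**Theorem IV.2.** *Let $n=\min\{N,\lfloor(\Delta-R^+-R^-)/\gamma\rfloor\}\ge1$. There is a $t_0=L+O((\Delta/\gamma)^2)$ such that, in every exact MILP, at least $n$ constraints cross each $t$ with $t_0\le t\le T-t_0$.*

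*Proof.* We construct schedules in which $n$ real numbers must be passed from the early periods to the late ones.

*The schedules.* Let $H=n\gamma+R^++R^-\le\Delta$ and $I_j=[-H,-j\gamma]$. For $\eta\in[0,\gamma]^n$, start with all units down and proceed as follows.

- Opening stage $j=1,\dots,n$: walk in $I_{j-1}$ to $-j\gamma-R^-$ and apply $\mathrm{In}$. Then walk in $I_j$ to $-j\gamma-R^-$ and apply $\mathrm{Down}(\eta_j)$.
- Walk $L$ moves in $I_n$. The first of these is $\mathrm{Up}(0)$.
- Closing stage $j=n,\dots,1$: walk in $I_j$ to $-(j-1)\gamma-R^-$. Then apply $\mathrm{Down}(\gamma-\eta_j)$ and $\mathrm{Out}_0$.

Add idle periods at both ends so that the opening stages finish in period $t$. Call the result $z(\eta)$. It is affine in $\eta$.

It is also feasible. Unit $j$ enters at position $-j\gamma$, rises by $\eta_j$ and later by $\gamma-\eta_j$, and leaves at $-(j-1)\gamma$. Positions always lie between the floor and 0, and the floor is at least $-H$. So all outputs lie in $[0,\Delta]$.

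*Mixed schedules.* Let $z(\eta,\eta')$ follow $z(\eta)$ up to period $t$ and $z(\eta')$ afterwards. We claim that
$$z(\eta,\eta')\in S_N\ \text{ and }\ z(\eta',\eta)\in S_N\quad\Longrightarrow\quad\eta=\eta'.\tag{9}$$

The ramp-up limit between $t$ and $t+1$, applied to both schedules, gives $\sum_j\eta_j=\sum_j\eta'_j$. Hence $z(\eta,\eta')$ consists of the moves above, with $\eta'$ in the closing stages.

Fix $i$ and a disaggregation. Call the distance by which a position lies below $-(i-1)\gamma$ its *deficit*. Consider the time from the start of opening stage $i$ to the end of closing stage $i$. The units that are up at its start or end have no deficit, because the floor equals $-(i-1)\gamma$ at the start and just before the last move.

In between, units enter with deficits $(j-i+1)\gamma$ and leave with deficits $(j-i)\gamma$, for $j=i,\dots,n$. Positions must therefore rise by at least $(n-i+1)\gamma$ in total:
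$$\sum_{j\ge i}(\eta_j+\gamma-\eta'_j)\ge(n-i+1)\gamma.$$
Thus $\sum_{j\ge i}\eta_j\ge\sum_{j\ge i}\eta'_j$. By symmetry, equality holds for all $i$, which proves (9).

*Counting constraints.* The integer variables have countably many assignments. For each one, the set of $\eta$ for which $z(\eta)$ has a solution with that assignment is convex. These sets cover the cube, so one of them contains an $n$-dimensional simplex. Interpolating solutions at its vertices gives MILP solutions that depend affinely on $\eta$.

Suppose that fewer than $n$ constraints cross $t$. The contributions of the early variables to these constraints define an affine map from the simplex to a space of dimension less than $n$. Two points $\eta\ne\eta'$ have the same image. Exchanging the early parts of their solutions preserves every constraint. Both mixed schedules are then feasible, which contradicts (9). ∎

Call a formulation *$h$-local* if each constraint involves at most $h+1$ consecutive periods. Each constraint then crosses at most $h$ periods, so an exact $h$-local formulation has at least $n(T-2t_0)/h$ constraints.

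Now fix $L$, $\ell$ and $h\ge\max\{L,\ell\}$, and assume (2) and $\Delta\ge2(R^++R^-)$. Then $n\ge\min\{N,\Delta/(4\gamma)\}$. The unit-by-unit model has size $O(TN)$, and Model II-C with age classes has size $O(T\Delta/\gamma)$. Hence, for $T\ge4t_0$, the smallest exact $h$-local formulation has size
$$\Theta\big(T\min\{N,\Delta/\gamma\}\big).$$
The Appendix gives a weaker bound that does not require locality.

### C. Beyond the threshold

We now let (2) fail. We treat the shut-down capability; reversing time gives the corresponding statements for the start-up capability. The first result uses a midpoint argument, as in [16], and holds for any real ramp rates.

**Theorem IV.3.** *Let $R^++R^-<\Delta$, $R^-<b<\Delta$ and $N\ge2$. For all sufficiently large $T$, the set $S_N$ contains two schedules with the same $(u,v,w)$ whose midpoint is not in $S_N$. Hence no mixed-integer convex formulation in which only $u,v,w$ are integer is exact.*

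*Proof.* Start at $b$. Repeatedly subtract $R^+$ if the current value exceeds $R^+$, and add $R^-$ otherwise. All values lie in $(0,\Delta)$, and values at most $R^+$ occur infinitely often. Stop at such a value $\xi$ after at least $L$ steps. Read backwards, this is a walk $W$ that takes an output from $\xi$ to $b$ inside $(0,\Delta)$.

Write $\xi+R^-=mR^++d$, with $m\ge0$ integer and $0<d\le R^+$. Let $\varepsilon>0$ be small and $\eta\in[0,\varepsilon]$. In period 1, let one unit be up, with $x_1=R^-+d-\eta+\varepsilon$. Apply
$$\mathrm{In},\quad m\text{ times }\mathrm{Up}(0),\quad\mathrm{Down}(d-\eta),\quad W,\quad\mathrm{Out}_b,$$
and keep the output constant afterwards. This schedule is affine in $\eta$, and its counts do not depend on $\eta$.

If the new unit takes the whole slack $d-\eta$, the two outputs before $\mathrm{Out}_b$ are $b-\eta+\varepsilon$ and $b-\eta$. For small $\varepsilon$, all outputs up to that point lie in $[0,\Delta]$. If $\eta=0$, the lower unit can leave. If $\eta=\varepsilon$, the upper unit can leave, and the other falls to $b-\varepsilon-R^-\ge0$. Both schedules are feasible.

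Now let $\eta=\varepsilon/2$. In any disaggregation, the two outputs differ by $d-\eta+\varepsilon$ after $\mathrm{In}$. This difference can shrink by at most $d-\eta$. Before $\mathrm{Out}_b$, the outputs are therefore different and sum to $2b$. Neither equals $b$, so the move is impossible. ∎

Together with Theorem III.2, this gives a characterization. For units with $R^++R^-<\Delta$ and $a,b<\Delta$, integer counts suffice for all $N$ and $T$ if and only if (2) holds. The complexity of disaggregation changes at the same boundary.

**Theorem IV.4.** *Fix $L$, $\ell$, $\varepsilon>0$, and rational parameters $\Delta,a,b,R^-,R^+_0$ with $R^+_0+R^-<\Delta$ and $R^-<b<\Delta$. Given $T$, $N$, a rational $R^+$ within $\varepsilon$ of $R^+_0$, and a vector $z$, it is strongly NP-complete to decide whether $z\in S_N$.*

*Proof.* The problem is in NP: guess the integer weights of the runs, check (3), and solve a linear program for the dispatches.

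*An orientation problem.* We reduce from the following variant of graph balancing [17]. A loopless graph has edges $i=1,\dots,m$ with weights $\omega_i\in\{1,3\}$. Each node $k$ has weighted degree $d_k$ and an integer target $A_k\in[0,d_k]$. Can the edges be oriented so that the weight entering each node equals its target?

This problem is NP-hard by reduction from exact cover by 3-sets [18]. Suppose that there are $3r$ elements, each in some set, and $r'\ge r$ sets. Join each set to its elements by edges of weight 1, and to a root by an edge of weight 3. Give each element target 1, each set target 3, and the root target $3(r'-r)$.

A set must receive either only its root edge or only its three element edges. The targets are met exactly when the sets of the first kind form an exact cover.

*The ramp rate.* Fix an integer $q_0\ge2$ such that $q_0b/R^-$ is integer. Let $q$ be a power of $q_0$, and choose $p\equiv1\pmod{q_0}$ within $q_0$ of $qR^+_0/R^-$. Set $R^+=pR^-/q$. Since $p$ and $q$ are coprime, $\gamma=R^-/q$, and $b$ is a multiple of $\gamma$.

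Measure all outputs in multiples of $\gamma$, and put $E=7m+3$. For a suitable $q=O(m)$, the ramp rate is within the required distance of $R^+_0$, and
$$E\le\min\{R^+,\,R^-,\,b-R^-\},\qquad H:=\lfloor\Delta\rfloor-E\ge\max\{R^++R^-,\,b\}.$$

*The schedule.* Let $N=2m$, and start with all units down. All walks stay in $[-H,0]$.

1. For the $2m$ numbers $\pi=7i\pm\omega_i$, in decreasing order, walk to $\pi-R^-$ and apply $\mathrm{In}$ and $\mathrm{Up}(0)$. This creates an *upper* and a *lower* unit for each edge $i$, at positions $7i\pm\omega_i$.
2. Walk $L$ moves.
3. Perform one phase for each node $k=1,2,\dots$ in turn. Walk to $-R^-$, and apply $\mathrm{Down}(A_k)$ and $\mathrm{Up}(d_k-A_k)$. Then, for each edge $i$ at $k$, walk to $7i-b$ and apply $\mathrm{Out}_b$. This removes a unit at position $7i$.

After $\mathrm{Out}_b$, the floor is $7i-b+R^-\le0$. This is where the violation of (2) is used. By Lemma IV.1, the horizon and all numbers in the schedule are polynomial in $m$.

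*An orientation gives a disaggregation.* In the phase of node $k$, raise the lower unit of each entering edge $i$ by $\omega_i$ during $\mathrm{Down}(A_k)$. Lower the upper unit of each outgoing edge $i$ by $\omega_i$ during $\mathrm{Up}(d_k-A_k)$. These units are now at the positions $7i$ and leave in this phase. Each unit is used exactly once.

The ramping limits hold because $\omega_i\le R^++R^-$. All positions lie in $[0,E]$. The floor lies in $[-H,0]$, except directly after $\mathrm{In}$, when it equals the lowest position. Hence all outputs lie in $[0,\Delta]$. Step 2 ensures the minimum up time, and each unit has only one run.

*A disaggregation gives an orientation.* A unit that enters at $7i\pm\omega_i$ must leave at a multiple of 7. It therefore travels a distance of at least $\omega_i$, with equality only if it moves monotonically to $7i$. The moves provide a total distance of $\sum_kd_k=2\sum_i\omega_i$, so equality holds for every unit.

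The two units of edge $i$ thus leave in the phases of its two endpoints. Orient the edge towards the endpoint in whose phase the lower unit leaves. Let $A'_k$ be the resulting weight that enters $k$.

Units that leave in the first $k$ phases have finished moving by then. Comparing their upward and downward distances with the amounts available gives
$$\sum_{j\le k}A'_j\le\sum_{j\le k}A_j,\qquad\sum_{j\le k}(d_j-A'_j)\le\sum_{j\le k}(d_j-A_j).$$
Both inequalities must be equalities for every $k$. Hence $A'_k=A_k$. ∎

### D. Overview of exact and inexact formulations

Table II compares the formulations for identical units with binding ramping limits and minimum up and down times.

**Table II. Theoretical overview of clustered formulations**

| Formulation | Exact | Integer variables | Size |
|---|---|---|---|
| Unit by unit | yes | $O(NT)$ | $O(NT)$ |
| Classical cluster [2], [4] | no | $O(T)$ | $O(T)$ |
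| Ordered virtual units [6] | no [8] | $O(NT)$ | $O(NT)$ |
| Intervals [5] | yes | $O(T^2)$ | $O(T^3)$ |
| Model II-C | yes, under (2) | $O(T)$ | $O(TM\min\{L,M\})$ |

## V. Conclusion

When units start up and shut down within one ramp of their minimum output, commitment counts carry all the discrete information that a cluster needs. The errors of clustered models for identical units then come entirely from missing single-unit inequalities. Model II-C supplies these inequalities in a size that is linear in the horizon and independent of the number of units. The lower bound shows that local formulations cannot avoid the dependence on $\Delta/\gamma$ in large clusters. Theorems IV.3 and IV.4 show that the condition on the capabilities cannot be relaxed for slow units.

These results concern exactness, tightness and size; we have not measured solution times. We have also not treated units that are only similar, or start-up costs that depend on the preceding down time.

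## Appendix: A size bound without locality

The following bound uses the face-counting argument of Goemans [19].

**Proposition A.1.** *Let $R^+=R^-=1$, $\Delta\ge2n$, $N\ge n$ and $L\le2n$. Every exact MILP in which only $u,v,w$ are integer has at least $\lfloor(T-1)/(6n+\ell)\rfloor\log_2(n!)$ inequalities.*

*Proof.* Consider the following block of at most $6n+\ell$ periods. Start $n$ units with $x=0$, and apply $\mathrm{Up}(0)$ $n$ times. Leave the next $n$ changes of $x$ free. Then apply $\mathrm{Out}_0$ $n$ times, with three moves $\mathrm{Down}(0)$ between consecutive ones. End with $\ell$ idle periods.

All units begin the free part at output $n$. The later moves are possible exactly when the units end it at the outputs $0,2,\dots,2(n-1)$. The generation limits impose no restriction during the free part.

Write the increments of the unit that ends at $2k$ as $2\sigma_t-1$. Then $\sigma$ ranges over $\{\sigma\in[0,1]^n:\sum_t\sigma_t=k\}$. The sum of these sets for $k=0,\dots,n-1$ is the permutahedron, which has $n!$ vertices.

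Repeat the block $B=\lfloor(T-1)/(6n+\ell)\rfloor$ times. Fixing the counts and the prescribed changes of $x$ adds only equations. The resulting polyhedron maps affinely onto a product of $B$ permutahedra, so it has at least $(n!)^B$ nonempty faces. A polyhedron described by $r$ inequalities has at most $2^r$ nonempty faces. ∎
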